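\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\bm{A}}
\newcommand{\enc}{\bm{\Psi}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\me}{\mathrm{e}}

\begin{document}

\title{Coded Multicasting Without Repetition: Rateless Block-Diagonal Codes for Distributed Computing With Straggling Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiplication of a matrix by a set of vectors on servers that may straggle and that afterwards shuffle their results. The usual approach splits the redundancy in advance between an erasure code, which shortens the map phase, and repetition, which enables coded multicasting. We show that this split is unnecessary. We construct one block-diagonal encoding matrix, made of short Reed--Solomon codes and with no repeated row, that can be decoded as soon as the servers have together done as much work as the uncoded computation requires. If they have done $t$ times that work, then, however it is spread among them, they can share the outputs so that the communication load is $t-1$ times lower than with unicasting. We also determine the price of this flexibility. When the work comes from equally loaded servers, the best gain of any storage design with minimum map delay is $t-1+O(t\me^{-t})$, even with nonlinear and interactive shuffling. Coded MapReduce, which tolerates no straggler, has gain $t$, and we show that no linear storage design exceeds $t+1$. A single storage design is thus asymptotically optimal along the whole tradeoff between delay and load.
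\end{abstract}

\section{Introduction}

A MapReduce computation \cite{Dean2004} loses time while it waits for slow servers and while it moves intermediate results between servers. Coding helps with both. An erasure code lets the fastest servers complete a linear computation on their own \cite{Lee2018}. Repeating each subtask at several servers makes one multicast message useful to all of them \cite{Li2018}. Both remedies consume redundant computation.

Li, Maddah-Ali, and Avestimehr \cite{Li2016} combined them for $K$ servers that each store a fraction $\eta$ of a matrix. The designer picks the number $q$ of servers to wait for, applies a maximum distance separable (MDS) code of rate $q/K$, and repeats each coded row $\eta q$ times. The choice $q=1/\eta$ gives the smallest delay and no multicasting gain. The choice $q=K$ gives the largest gain and no protection. Severinson, Graell i Amat, and Rosnes \cite{Severinson2019} observed that encoding and decoding the long MDS code can dominate the delay. They replaced it by a block-diagonal code, which they proved lossless for component codes of length at least $\binom{K}{\eta q}$, and by a fixed-rate Luby Transform (LT) code. Both schemes keep the repetition. They also studied computing under a deadline, and suggested that servers finishing after the first $q$ might offer further multicasting opportunities.

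Zhang and Simeone \cite{Zhang2018} later improved the split between the two codes. In the related hotplug model of coded caching, Tuninetti \cite{Tuninetti2026a,Tuninetti2026b} embedded schemes for a given number of active users into Reed--Solomon (RS) and Reed--Muller codes. These designs are built for a prescribed $q$. Yan \emph{et al.} \cite{Yan2019} found one placement that is optimal among uncoded placements for all $q>K-\eta K$, but it fails for smaller $q$. The codes of \cite{Mallick2018,Das2018} use the partial work of stragglers, in a model with a central collector and no shuffle. To our knowledge, no earlier design can be decoded from any $1/\eta$ servers and also has a multicasting gain that grows when more servers finish. Under a deadline one needs both, because the number of servers that meet it is unknown when the matrix is encoded.

In this paper, we give such a design and prove that it is essentially the best possible. Let $t$ be the total work completed in the map phase, relative to the uncoded computation. Thus $t=\eta q$ if $q$ servers finish and the others contribute nothing. The results are as follows.
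\begin{enumerate}
\item One block-diagonal code without repetition is decodable whenever $t\ge1$, and has multicasting gain $t-1$ for every $t>1$. The partial work of stragglers counts towards $t$ (Theorems~\ref{th:main} and~\ref{th:refined}).
\item For every design that is decodable from any $1/\eta$ servers, the gain with $q$ servers is at most $t-1+O(t\me^{-t})$. If $1/\eta$ servers transmit and the others receive, our load is exactly optimal (Theorem~\ref{th:price}). Without the decodability requirement, the gain is still at most $t+1$ (Theorem~\ref{th:general}).
\item For fixed $\eta$ and $\epsilon$, a matrix with $K^{O(\log\log K)}$ rows suffices to come within a factor $1+\epsilon$ of the gain $t-1$ for all $q$ at once (Theorem~\ref{th:few}).
\end{enumerate}

The idea is to use a different RS code in each block. We vary the evaluation points as in the array codes that Ye and Barg \cite{Ye2017} designed for node repair. Our shuffle combines neighboring blocks in the hypercube pattern of the caching scheme in \cite{Yan2017}. The difference is that it adds whole codewords, which the servers can evaluate although no two of them hold a common symbol. Other borrowed tools are credited where they are used.

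\section{System Model and Preliminaries}

Let $\F$ be a finite field, $\A\in\F^{m\times n}$, and $\bm x_1,\dots,\bm x_N\in\F^n$. Servers $S_1,\dots,S_K$ are to compute the columns $\bm y_j=\A\bm x_j$ of a matrix $\bm Y\in\F^{m\times N}$. A \emph{storage design} consists of an encoding matrix $\enc$ with $m$ columns and, for each server, an ordered list of $\eta m$ rows of $\enc\A$, where $0<\eta<1$. We write $[K]=\{1,\dots,K\}$.

\subsection{Distributed Computing Model}

We use the model of \cite{Li2016,Severinson2019}, extended to allow partial work.

\subsubsection{Map Phase}
Each server multiplies its rows, in order, by all $N$ input vectors. When the phase is stopped, $S_i$ has processed $\eta_im$ rows, where $0\le\eta_i\le\eta$. It then holds $Z_i=\bm E_i\bm Y$, where $\bm E_i$ consists of the corresponding rows of $\enc$. We call $(\eta_1,\dots,\eta_K)$ the \emph{profile} and
\[
t=\sum_{i=1}^K\eta_i
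\]
the \emph{work}. The storage design is fixed before the profile is known. Clearly $\bm Y$ cannot be recovered if $t<1$.

\subsubsection{Shuffle and Reduce Phases}
Server $S_i$ is assigned $w_iN$ of the output vectors, where $\sum_iw_i=1$, and $w_i=0$ if $\eta_i=0$. The servers then multicast messages $X=(X_1,X_2,\dots)$. The length and the sender of each message are determined by the profile and the assignment. A message from $S_i$ may be any function of $Z_i$ and the earlier messages. Finally, $S_i$ computes its output vectors from $(X,Z_i)$. The result must be correct for every $\bm Y\in\F^{m\times N}$. (Every $\bm Y$ can occur if the input vectors are linearly independent.) As in \cite{Li2016}, a multicast costs as much as a unicast.

\begin{definition}
The \emph{communication load} $L$ is the number of field symbols in $X$ divided by $mN$. The \emph{gain} is $L_0/L$, where $L_0=\sum_iw_i(1-\eta_i)$ is the load of unicasting the missing values.
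\end{definition}

The setting of \cite{Li2016} is the \emph{symmetric case with $q$ servers}: $\eta_i=\eta$ and $w_i=1/q$ for all $i$ in a set $\Q$ of size $q$, and $\eta_i=0$ otherwise. Here $t=\eta q$ and $L_0=1-\eta$.

\begin{definition}
For $\eta=1/k$ with $k$ an integer, a storage design has \emph{minimum delay} if the rows of $\enc$ assigned to any $k$ servers form an invertible matrix.
\end{definition}

\subsection{Previously Proposed Coded Computing Schemes}

The straggler coding scheme \cite{Lee2018} applies one $(K,k)$ MDS code to each group of $k=1/\eta$ rows. It has minimum delay and gain $1$. Coded MapReduce \cite{Li2018} waits for all servers and has gain $t=\eta K$ when this is an integer. We call
\begin{equation}\label{eq:cmr}
L_{\mathsf{CMR}}=\frac{1-\eta}{t}
\end{equation}
the \emph{straggler-free load}. It is what coded MapReduce achieves if $\Q$ is known in advance. The unified scheme \cite{Li2016} designed for $q$ servers has gain at most $\eta q$. Its load is given in \cite[Eq.~(2)]{Severinson2019}, and the block-diagonal scheme of \cite{Severinson2019} has the same load under lossless partitioning.

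\section{Rateless Block-Diagonal Coding}
\label{sec:code}

Let $\eta=h/k$ with integers $1\le h<k$. The rows of each server will form $h$ \emph{tasks} of $m/k$ rows each, and we number all tasks by $u\in[hK]$. Assume that $|\F|\ge khK$, and fix distinct elements
\[
\lambda_{u,p}\in\F,\qquad u\in[hK],\quad p\in\Z_k .
\]
Let $T=k^{hK}$ and $m=kT$. For multiples of $kT$ the construction is repeated. Split $\A$ into $T$ partitions $\A_{\ba}$ of $k$ rows, indexed by $\ba\in\Z_k^{hK}$. The encoding matrix is
\begin{equation}\label{eq:code}
\enc=\operatorname{diag}\big(\bm\psi_{\ba}:\ba\in\Z_k^{hK}\big),
\end{equation}
where row $u$ of the $hK\times k$ block $\bm\psi_{\ba}$ is
\[
\big(1,\ \lambda_{u,a_u},\ \dots,\ \lambda_{u,a_u}^{k-1}\big).
\]
Task $u$ consists of row $u$ of every block. Each block generates an $(hK,k)$ RS code, and each coded row is stored once. For $h=1$ the design has minimum delay.

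Define the polynomials
\[
f_{j,\ba}(z)=(1,z,\dots,z^{k-1})\,\A_{\ba}\bm x_j .
\]
Completing task $u$ yields $f_{j,\ba}(\lambda_{u,a_u})$ for all $j$ and $\ba$. To obtain $\bm y_j$, a server needs each $f_{j,\ba}$ at $k$ distinct points.

\subsection{Multicasting Sums of Codewords}

\begin{example}[$k=2$, $h=1$, $q=5$]
Suppose that $S_1,\dots,S_5$ finish and that $S_j$ wants $\bm y_j$ for $j=3,4,5$. Let $\be_u$ be the $u$-th unit vector. For each $\ba$, consider
\[
g=f_{3,\ba+\be_3}+f_{4,\ba+\be_4}+f_{5,\ba+\be_5}.
\]
The three partitions agree with $\ba$ in coordinates $1$ and $2$. Hence $S_1$ and $S_2$ can multicast $g(\lambda_{1,a_1})$ and $g(\lambda_{2,a_2})$, which determine $g$. Server $S_3$ evaluates $g$ at $\lambda_{3,a_3}$, where it knows the last two terms. It learns $f_{3,\ba+\be_3}(\lambda_{3,a_3})$. This value is new, because its own point in that partition is $\lambda_{3,a_3+1}$. Servers $S_4$ and $S_5$ do likewise. Two symbols have served three servers. With $q$ servers, two symbols would serve $q-2$.
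\end{example}

All our shuffles are built from the next two lemmas.

\begin{lemma}\label{lem:sum}
Let $\U$ and $\mathcal H$ be disjoint sets of tasks with $|\mathcal H|=k$, and let $z_v\in\F$, $v\in\U\cup\mathcal H$, be distinct. Let $f_u$, $u\in\U$, be polynomials of degree less than $k$. Suppose that the server of each task $v\in\U\cup\mathcal H$ knows $f_u(z_v)$ for all $u\in\U\setminus\{v\}$. Then $k$ multicast symbols reveal $g=\sum_{u\in\U}f_u$, and from $g$ the server of each $u\in\U$ can compute $f_u(z_u)$.
\end{lemma}
\begin{IEEEproof}
For each $v\in\mathcal H$, the server of $v$ sends $g(z_v)$. These values determine $g$. The server of $u\in\U$ evaluates $g(z_u)$ and subtracts the terms it knows.
\end{IEEEproof}

The second lemma is McNaughton's wrap-around rule \cite{McNaughton1959}.

\begin{lemma}\label{lem:wrap}
Suppose that $\nu>k$ tasks carry at most $J$ requests each and at most $J(\nu-k)$ requests in total. Then the requests can be split into $J$ steps, each containing at most $\nu-k$ requests, all from different tasks.
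\end{lemma}
\begin{IEEEproof}
List the requests task by task, and put the $\ell$-th request in step $\ell\bmod J$.
\end{IEEEproof}

\subsection{Identical Blocks}

In \cite{Lee2018} all blocks are equal, and in \cite{Severinson2019} they may be. With short equal blocks, no linear shuffle has an unbounded gain.

\begin{proposition}\label{pr:identical}
Suppose that $\A$ is split into $T$ partitions of $k$ rows, and that $S_i$ applies the same matrix $\bm\psi^{(i)}$, of rank less than $k$, to each of them. Then every linear shuffle has $L\ge1/k^2$, whatever the number of servers.
\end{proposition}
\begin{IEEEproof}
Rearrange $\bm Y$ as a $k\times TN$ matrix $\tilde{\bm Y}$, with one column per partition and output vector. Each of the $LmN$ transmitted symbols equals $\operatorname{tr}(\bm M^{\mathsf T}\tilde{\bm Y})$ for some $k\times TN$ matrix $\bm M$. If $L<1/k^2$, these matrices have fewer than $TN$ rows in total, so some $\bm v\ne\bm0$ satisfies $\bm M\bm v=\bm0$ for all of them. Let $S_i$ be responsible for a column in which $\bm v$ is nonzero, and take $\bm c\ne\bm0$ with $\bm\psi^{(i)}\bm c=\bm0$. Then $S_i$ cannot distinguish $\tilde{\bm Y}=\bm c\bm v^{\mathsf T}$ from $\tilde{\bm Y}=\bm0$, although its outputs differ.
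\end{IEEEproof}

\section{Performance of the Rateless Block-Diagonal Coding}

In this section, we derive the load of the code \eqref{eq:code} for every profile, count its operations, and then reduce the number of partitions.

\subsection{Communication Load}

\begin{theorem}\label{th:main}
Use the code \eqref{eq:code}, and suppose that $S_i$ has completed $h_i$ tasks, so that $\eta_i=h_i/k$. For every assignment, the load $L_0$ is achievable if $t\ge1$. If $t>1$, there is a linear shuffle with
\begin{equation}\label{eq:main}
L\le\max\left\{\frac{L_0}{t-1},\ \max_{i:\,\eta_i>0}\frac{w_i(1-\eta_i)}{\eta_i}\right\}+\frac1N .
\end{equation}
\end{theorem}
\begin{IEEEproof}
There are $\nu=kt$ completed tasks. If $\nu\ge k$, server $S_i$ can be sent the values of $k-h_i$ tasks of other servers by unicast. This gives the load $L_0$.

Now let $\nu>k$. For each output vector $\bm y_j$ of $S_i$, create the requests $(j,p)$, $p=1,\dots,k-h_i$. Server $S_i$ then has $R_i=kNw_i(1-\eta_i)$ requests. Spread them as evenly as possible over its completed tasks. Lemma~\ref{lem:wrap} applies with
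\[
J=\max\left\{\left\lceil\frac{\sum_iR_i}{\nu-k}\right\rceil,\ \max_{i:\,h_i>0}\left\lceil\frac{R_i}{h_i}\right\rceil\right\}.
\]

Consider a step, with requests $(j_u,p_u)$ from the tasks $u\in\U$. Choose a set $\mathcal H$ of $k$ completed tasks outside $\U$. For every $\ba$, apply Lemma~\ref{lem:sum} with
\[
z_v=\lambda_{v,a_v},\qquad f_u=f_{j_u,\,\ba-p_u\be_u}.
\]
The hypothesis holds because $\ba-p_u\be_u$ agrees with $\ba$ in every coordinate $v\ne u$. As $\ba$ runs over all partitions, so does $\bb=\ba-p_u\be_u$. A request $(j,p)$ carried by task $u$ therefore yields $f_{j,\bb}(\lambda_{u,b_u+p})$ for every $\bb$.

The $k-h_i$ requests for $\bm y_j$ have distinct shifts $p$, which are nonzero in $\Z_k$ since $h_i\ge1$. The $h_i$ values computed locally have shift $0$. Thus $S_i$ knows each $f_{j,\bb}$ at $k$ distinct points and can decode. We have sent $JTk=Jm$ symbols, so $L=J/N$, which gives \eqref{eq:main}.
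\end{IEEEproof}

The term $1/N$ comes from rounding and disappears for suitably divisible $N$, which we assume in the discussion. If $w_i$ is proportional to $\eta_i/(1-\eta_i)$, the second entry of the maximum equals $L_0/t$. With this assignment,
\[
L=\frac{L_0}{t-1}\quad\text{for every profile with $t>1$.}
\]
This covers the symmetric case for all $q>1/\eta$ and all $\Q$. The simpler assignment $w_i=\eta_i/t$ gives $L\le1/(t-1)$.

For one task per server, some transmissions can be saved. This matters when $t$ is small.

\begin{theorem}\label{th:refined}
Use the code \eqref{eq:code} with $h=1$. Suppose that $q>k$ servers finish and that $q$ and $q-k$ divide $N$. In the symmetric case, the load
\begin{equation}\label{eq:refined}
L=\frac{1-\eta}{t-1}\Big(1-(1-\eta)^{q-k}\Big)
\end{equation}
is achievable. It is also achievable if only $k$ of the $q$ servers transmit and the other $q-k$ share the outputs equally.
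\end{theorem}
\begin{IEEEproof}
Create the requests $(j,p)$, $p=1,\dots,k-1$, as before. In both cases, Lemma~\ref{lem:wrap} gives $J=(k-1)N/(q-k)$ steps of exactly $q-k$ requests. In the second case, the $k$ servers without a request are always the designated senders.

Let $\ba[u,p]$ be $\ba$ with coordinate $u$ replaced by $p$. In a step with requests $(j_u,p_u)$, $u\in\U$, put
\[
d_{u,\ba}=f_{j_u,\ba[u,p_u]}-f_{j_u,\ba[u,0]},\qquad g_{\ba}=\sum_{u\in\U}d_{u,\ba}.
\]
Lemma~\ref{lem:sum} applies with $z_v=\lambda_{v,a_v}$ and $f_u=d_{u,\ba}$. We transmit $g_{\ba}$ only if $a_u=0$ for some $u\in\U$. This is a fraction $1-(1-\eta)^{q-k}$ of all $\ba$. Since $J/N=(1-\eta)/(t-1)$, the load is \eqref{eq:refined}.

For $\mathcal V\subseteq\U$, let $\ba^{\mathcal V}$ be $\ba$ with the coordinates in $\mathcal V$ set to zero. As $d_{u,\ba}$ does not depend on $a_u$,
\[
\sum_{\mathcal V\subseteq\U}(-1)^{|\mathcal V|}g_{\ba^{\mathcal V}}=0 .
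\]
All terms with $\mathcal V\ne\emptyset$ were transmitted, so every $g_{\ba}$ is known. Hence $S_u$ learns $d_{u,\ba}(\lambda_{u,a_u})$ for every $\ba$. Varying $a_u$ gives $k$ values of the same polynomial, so $S_u$ learns $d_{u,\ba}$ itself. From its own value $f_{j_u,\ba[u,p_u]}(\lambda_{u,p_u})$ it then obtains $f_{j_u,\ba[u,0]}(\lambda_{u,p_u})$. After all requests for $\bm y_j$, it knows $f_{j,\ba[u,0]}$ at all $k$ points $\lambda_{u,p}$. It interpolates this polynomial and adds the differences to get every $f_{j,\ba[u,p]}$.
\end{IEEEproof}

The expression \eqref{eq:refined} is the load per user of decentralized coded caching \cite{MaddahAli2015} with $q-k$ users. That scheme relies on overlapping caches, whereas here the contents of any $k$ servers are linearly independent.

\subsection{Computational Delay}

The map phase can end once $k$ tasks are complete, wherever they were run. For any realization of the runtimes, no design with tasks of this size can end earlier. In particular, the probability of missing a map deadline is the smallest possible under every runtime distribution.

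Each row of $\enc$ has at most $k$ nonzero entries. Encoding a task thus takes at most $mn$ multiplications, compared with $mnN/k$ for its map computation. For $h=1$, the matrix $\enc$ has at most $Km$ nonzero entries. Any design with minimum delay has at least $(K-k+1)m$, since no column may vanish on $k$ servers.

Consider the shuffle of Theorem~\ref{th:main} with $w_i=\eta_i/t$ and $2\le t\le N$, so that $J\le2N/(t-1)$. In each of the $JT$ uses of Lemma~\ref{lem:sum}, a task accounts for at most $kt$ additions and one interpolation of cost $O(k^2)$. Including the final interpolations, this is $O(kmN)$ operations per completed task. Relative to the map phase, encoding therefore costs a fraction $k/N$, and shuffling and decoding cost a fraction $O(k^2/n)$. Neither fraction depends on $m$ or $K$.

\subsection{Number of Partitions}

The code \eqref{eq:code} needs exponentially many rows in $K$. So does the unified scheme when $\eta$ is fixed and $q$ is proportional to $K$. We now remove the exponential dependence at a small cost in load. We use the nearly orthogonal directions with which Fischer \emph{et al.} \cite{Fischer2002} constructed graphs with many large induced matchings.

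\begin{theorem}\label{th:few}
Fix $\eta=1/k$ and $0<\epsilon\le1$, and let $|\F|\ge kK$. There is a block-diagonal design with minimum delay, made of $T=K^{O(\log\log K)}$ RS codes of length $K$ and dimension $k$, and an integer $\omega'=O(\log K)$, with the following property. In the symmetric case with any $q\ge k$ servers, if $q\omega'$ divides $N$, then
\[
L\le(1+\epsilon)\,\frac{1-\eta}{\max\{1,t-1\}} .
\]
\end{theorem}
\begin{IEEEproof}
Put $\delta=\epsilon/6$, $c=\lceil\delta^{-2}\rceil$, $s=\lceil2\log_2K\rceil$, $\omega=cks$, $\omega'=\omega-ks$, and $d=6ck\omega$. Split $[d]$ into $\omega$ groups of size $6ck$. Form sets $\mathcal I_1,\dots,\mathcal I_K$ by independently taking one uniform element from each group. Two given sets share at least $s$ elements with probability at most
\[
\binom{\omega}{s}(6ck)^{-s}\le(\me/6)^s<K^{-2}.
\]
We can thus fix sets whose pairwise intersections are smaller than $s$.

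\emph{Storage.} Index the partitions by $\ba\in\Z_{k\omega}^d$. Then $T=(k\omega)^d=K^{O(\log\log K)}$. Write
\[
\pi_i(\ba)=\sum_{\ell\in\mathcal I_i}a_\ell\bmod k\omega=\omega\chi_i(\ba)+r_i(\ba),
\]
with $0\le\chi_i(\ba)<k$ and $0\le r_i(\ba)<\omega$. In partition $\ba$, server $S_i$ uses the point $\lambda_{i,\chi_i(\ba)}$. The $K$ points are distinct, so the design has minimum delay.

Call $S_i$ \emph{safe} at $\ba$ if $r_i(\ba)<\omega'$. For $0\le\tau<k\omega$, fix a vector $\bm v_{i,\tau}$ supported on $\mathcal I_i$ whose entries lie in $\{0,\dots,k\}$ and sum to $\tau$. Adding $\bm v_{i,\tau}$ advances $\pi_i$ by $\tau$ and every other $\pi_{i'}$ by at most $ks$. Hence
\begin{equation}\label{eq:safe}
\chi_{i'}(\ba+\bm v_{i,\tau})=\chi_{i'}(\ba)
\end{equation}
whenever $i'\ne i$ and $S_{i'}$ is safe at $\ba$.

\emph{Requests.} Split the output vectors of $S_i$ into $\omega'$ equal classes, numbered $0,\dots,\omega'-1$. For each $\bm y_j$ in class $r$, each partition $\bb$, and each $p\ne\chi_i(\bb)$, server $S_i$ requests $f_{j,\bb}(\lambda_{i,p})$. These values suffice for decoding. Attach the request to
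\[
\ba=\bb-\bm v_{i,\tau},\qquad\tau=\big(\pi_i(\bb)-\omega p-r\big)\bmod k\omega .
\]
Then $\chi_i(\ba)=p$ and $r_i(\ba)=r$, so $S_i$ is safe at $\ba$. Conversely, let $S_i$ be safe at $\ba$. Its requests attached to $\ba$ correspond bijectively to the pairs $(j,\tau)$ with $\bm y_j$ in class $r_i(\ba)$ and $\chi_i(\ba+\bm v_{i,\tau})\ne\chi_i(\ba)$. Their number is
\[
R=\frac{(k-1)\omega N}{q\omega'}\ge\omega\ge\delta^{-2}.
\]

\emph{Shuffle.} Let $\nu$ be the number of servers in $\Q$ that are safe at $\ba$. If $\nu>2k$, apply Lemma~\ref{lem:wrap} to these servers with $J=\lceil\nu R/(\nu-k)\rceil$. By \eqref{eq:safe}, Lemma~\ref{lem:sum} with $z_i=\lambda_{i,\chi_i(\ba)}$ serves each step with $k$ symbols. If $\nu\le2k$, answer each request by unicasting instead the value of $f_{j,\bb}$ held by another server in $\Q$, using different servers for different $p$. In both cases $\ba$ costs at most
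\[
kR\,\varphi(\nu)+k\ \text{ symbols},\qquad\varphi(\nu)=\frac{\nu}{\max\{k,\nu-k\}}\le2 .
\]

Each $\pi_i$ is equidistributed, so each server is unsafe at a fraction $1/c\le\delta^2$ of all $\ba$. By Markov's inequality, $\nu\ge(1-\delta)q$ for all but a fraction $\delta$ of them. For such $\nu$ we have $\max\{k,\nu-k\}\ge(1-2\delta)\max\{k,q-k\}$, and so $\varphi(\nu)\le(1+3\delta)\varphi(q)$. Since $\varphi(q)\ge1$, the average cost is at most $kR\varphi(q)(1+5\delta+\delta^2)$. Dividing by $kN$ and using $\omega'/\omega\ge1-\delta^2$ gives
\[
L\le\frac{k-1}{\max\{k,q-k\}}\cdot\frac{1+5\delta+\delta^2}{1-\delta^2}.
\]
For $\delta\le1/6$, the last factor is at most $1+6\delta=1+\epsilon$.
\end{IEEEproof}

\section{Lower Bounds on the Communication Load}

In this section, $\bm Y$ is uniformly distributed and $W_i$ is the matrix of output vectors assigned to $S_i$. The $W_i$ are independent, and $H(W_i\,|\,X,Z_i)=0$. The shuffle may be nonlinear and interactive.

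\subsection{Designs With Minimum Delay}

Our gain is one less than that of the straggler-free load \eqref{eq:cmr}. We prove that this loss cannot be avoided.

\begin{theorem}\label{th:price}
Consider any storage design with minimum delay and $\eta=1/k$, and let $q>k$ servers finish.
\begin{enumerate}
\item[(a)] In the symmetric case, with $\theta=1-\eta+1/q$,
\begin{equation}\label{eq:price}
L\ge\frac{1-\eta}{t-1}\Big(1-\theta^{\,q-k+1}\Big).
\end{equation}
\item[(b)] If only $k$ of the $q$ servers transmit and the other $q-k$ share the outputs equally, then $L$ is at least \eqref{eq:refined}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\R=\{i:w_i>0\}$. We measure entropy in units of $mN/|\R|$ field symbols, so that $H(W_i)=1$ for $i\in\R$ and $H(X)\le|\R|L$. For $B\subseteq\R$, a subscript $B$ denotes conditioning on $(W_j)_{j\in\R\setminus B}$, and $B+i$ stands for $B\cup\{i\}$. Note that $H_\emptyset(X)=0$ and that $H_B(X)$ is nondecreasing in $B$. We need three facts.

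First, for $i\in\R\setminus B$, expand $I_{B+i}(X;W_i,Z_i)$ in two ways. Taking $W_i$ first gives $H_{B+i}(X)-H_B(X)+I_B(X;Z_i)$. Taking $Z_i$ first gives $I_{B+i}(X;Z_i)+H_{B+i}(W_i\,|\,Z_i)$, because $S_i$ decodes. The last entropy is $1-\eta$. Therefore
\begin{equation}\label{eq:f1}
\begin{split}
H_{B+i}(X)={}&H_B(X)+1-\eta\\
&-I_B(X;Z_i)+I_{B+i}(X;Z_i).
\end{split}
\end{equation}

Second, let $\mathcal S$ index any $k$ finished servers. Their matrices $\bm E_i$ stack to an invertible matrix, so the $Z_i$, $i\in\mathcal S$, are independent given $(W_j)_{j\in\R\setminus B}$. Hence
\begin{equation}\label{eq:f2}
\sum_{i\in\mathcal S}I_B(X;Z_i)\le I_B\big(X;(Z_i)_{i\in\mathcal S}\big)\le H_B(X).
\end{equation}

Third, let $c_i(B)$ be the sum of $H_B(X_\ell\,|\,X_1,\dots,X_{\ell-1})$ over the messages $X_\ell$ sent by $S_i$. It is nondecreasing in $B$. Each such message is a function of $Z_i$ and the earlier messages, so the chain rule gives
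\begin{equation}\label{eq:f3}
c_i(B)\le I_B(X;Z_i),\qquad\sum_ic_i(B)=H_B(X).
\end{equation}

(a) Here $\R=\Q$. Let $\bar H_b$ be the average of $H_B(X)$ over all $B$ of size $b$. For $b\ge1$, let $\bar c_b$ be the average of $c_i(B)$ over all pairs with $|B|=b$ and $i\in B$, and put $\bar c_0=0$. By monotonicity, $\bar c_b\le\bar c_{b+1}$. Now average $c_i(B)\le c_i(B+i)$ over all $B$ of size $b<q$ and all $i\in\Q$. By \eqref{eq:f3},
\[
\frac{\bar H_b}{q}\le\frac bq\,\bar c_b+\frac{q-b}{q}\,\bar c_{b+1}\le\bar c_{b+1}.
\]

Let $0\le b\le q-k$, and average \eqref{eq:f1} over all pairs with $|B|=b$ and $i\notin B$. The average of $I_{B+i}(X;Z_i)$ is at least $\bar c_{b+1}\ge\bar H_b/q$. The average of $I_B(X;Z_i)$ is at most $\eta\bar H_b$, by \eqref{eq:f2} applied to all $k$-subsets of $\Q\setminus B$. We obtain
\[
\bar H_{b+1}\ge1-\eta+\theta\bar H_b .
\]
Since $\bar H_0=0$ and $1-\theta=(t-1)/q$,
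\[
qL\ge\bar H_{q-k+1}\ge\frac{q(1-\eta)}{t-1}\Big(1-\theta^{\,q-k+1}\Big).
\]

(b) Fix $B$ and $i\in\R\setminus B$. By \eqref{eq:f3}, the quantities $I_B(X;Z_j)$ of the $k$ senders sum to at least $H_B(X)$. The largest $k-1$ of them thus sum to at least $(1-\eta)H_B(X)$. Applying \eqref{eq:f2} to these $k-1$ senders and $S_i$ gives $I_B(X;Z_i)\le\eta H_B(X)$. By \eqref{eq:f1},
\[
H_{B+i}(X)\ge(1-\eta)\big(1+H_B(X)\big).
\]
Adding the $q-k$ elements of $\R$ one at a time yields $(q-k)L\ge\sum_{b=1}^{q-k}(1-\eta)^b$. As $\eta(q-k)=t-1$, this is the claim.
\end{IEEEproof}

\begin{corollary}\label{cor:price}
Let $\gamma^*$ be the supremum of the gain in the symmetric case with $q>k$ servers, over all $m$, $N$, fields, shuffles, and designs with minimum delay. Then
\[
\frac{t-1}{1-(1-\eta)^{q-k}}\le\gamma^*\le\frac{t-1}{1-\me^{-(t-1)^2/t}} .
\]
In particular, $\gamma^*=t-1+O(t\me^{-t})$ for $t\ge2$, uniformly in $\eta$ and $K$. The lower bound is attained for all $q$ by the same design.
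\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:refined} and~\ref{th:price}. We have $\theta\le\me^{-(t-1)/q}$ and $(q-k)/q=(t-1)/t$, so $\theta^{\,q-k+1}\le\me^{-(t-1)^2/t}$. For $t\ge2$, this is at most $\min\{\me^{2-t},\me^{-1/2}\}$.
\end{IEEEproof}

For $t\ge3$ we have $(t-1)^2/t>\ln t$, and hence $\gamma^*<t$. So if $\eta K\ge3$, no design has both the delay of straggler coding and, when all servers finish, the load of coded MapReduce. Minimum delay costs one unit of gain, up to an exponentially small term.

\subsection{Arbitrary Designs}

We next compare with designs that are free to depend on the profile. We use an entropy version of a rank inequality for block matrices from the theory of linear regenerating codes \cite{Prakash2015,Elyasi2015,Duursma2019}. The subspace intersections used there are replaced by conditionally independent copies, a device due to Zhang and Yeung \cite{Zhang1998}. We write $W_{>i}=(W_j)_{j>i}$.

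\begin{lemma}\label{lem:copy}
Let $W_0,\dots,W_K$ be independent finite random variables, and let $O$ be a function of them. For $j<i$, let $V_{ij}$ be a function of $W_j$, and put $V_i=(V_{ij})_{j<i}$. Suppose that $H(W_i\,|\,O,V_i,W_{>i})=0$ for all $i$. Let $\alpha=\sum_iH(W_i)>0$ and $\beta=\sum_i\sum_{j<i}H(V_{ij})$. Then $H(O)\ge\alpha^2/(\alpha+2\beta)$.
\end{lemma}
\begin{IEEEproof}
We define $\Gamma^s=(\Gamma_0^s,\dots,\Gamma_K^s)$ recursively, starting from a constant $\Gamma^0$. Draw $\Gamma_j^{s+1}$ from the conditional law of $(O,W_{>j},\Gamma^s)$ given $W_j$, with fresh randomness for each $j$. For each $s$, the pairs $(W_j,\Gamma_j^s)$ are then independent. Moreover, for every function $F$ of $W_j$,
\begin{equation}\label{eq:copy}
H(F\,|\,\Gamma_j^{s+1})=H(F\,|\,O,W_{>j},\Gamma^s).
\end{equation}
Let $\alpha_s=\sum_jH(W_j\,|\,\Gamma_j^s)$ and $\beta_s=\sum_i\sum_{j<i}H(V_{ij}\,|\,\Gamma_j^s)$. With $W=(W_0,\dots,W_K)$, independence gives $\alpha_s=H(W\,|\,\Gamma^s)$, and \eqref{eq:copy} gives $\alpha_{s+1}=H(W\,|\,O,\Gamma^s)$. Thus $\alpha_s\ge\alpha-sH(O)$.

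Next, since $W_i$ is determined by $(O,V_i,W_{>i})$,
\begin{align*}
\sum_{j<i}H(V_{ij}\,|\,\Gamma_j^s)&\ge H(W_i,V_i\,|\,O,W_{>i},\Gamma^s)\\
&\ge H(W_i\,|\,O,W_{>i},\Gamma^s)\\
&\quad+\sum_{j<i}H(V_{ij}\,|\,O,W_{>j},\Gamma^s).
\end{align*}
The second step is the chain rule in the order $W_i,V_{i,i-1},\dots,V_{i,0}$, in which all variables preceding $V_{ij}$ are functions of $W_{>j}$. Summing over $i$ and using \eqref{eq:copy} gives $\beta_s\ge\alpha_{s+1}+\beta_{s+1}$. Hence $\beta\ge\sum_{s\ge1}\alpha_s$, and in particular $H(O)>0$. The trapezoidal rule for the convex function $\max\{\alpha-xH(O),0\}$ on $x\ge0$ now yields
\[
\frac\alpha2+\beta\ge\frac\alpha2+\sum_{s\ge1}\max\{\alpha-sH(O),0\}\ge\frac{\alpha^2}{2H(O)},
\]
which is the claim.
\end{IEEEproof}

\begin{theorem}\label{th:general}
For every storage design, profile, and assignment,
\[
L\ge\frac1{t+1}-\max_iw_i .
\]
In the symmetric case, $L\ge(1-\eta)/(t+1)$.
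\end{theorem}
\begin{IEEEproof}
Let $w=\max_iw_i$, and measure entropy in units of $mN$ field symbols. Pad each $W_i$ with zero columns to size $m\times wN$, and let $W_0$ be an independent uniform matrix of this size. Put
\[
O=\Big(X,\ \sum_{j=0}^KW_j\Big),\qquad V_{ij}=\bm E_iW_j .
\]
Then $(O,W_{>0})$ determines $W_0$. For $i\ge1$, the triple $(O,V_i,W_{>i})$ determines $\bm E_iW_j$ for all $j\ne i$. Through the sum it also determines $\bm E_iW_i$, hence $Z_i$, and hence $W_i$. So Lemma~\ref{lem:copy} applies, with $\alpha=1+w$ and $H(O)\le L+w$.

We have $\beta\le wt+\sum_i\sum_{1\le j<i}\eta_iw_j$. After reversing the order of the servers if necessary, the double sum is at most $\frac12\sum_i\eta_i(1-w_i)$. Therefore
\[
L+w\ge\frac{(1+w)^2}{1+w+(1+2w)t-\sum_i\eta_iw_i}.
\]
The denominator is at most $(1+w)^2(1+t)$, which proves the first bound. In the symmetric case $\sum_i\eta_iw_i=\eta=wt$, and the denominator is $(1+w)(1+t)$. This proves the second.
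\end{IEEEproof}

By Theorems~\ref{th:main} and~\ref{th:general}, in the symmetric case the single design \eqref{eq:code} is within a factor $(t+1)/\max\{1,t-1\}$ of the best design for that particular $q$. This factor never exceeds $3$ and tends to $1$ as $t$ grows. For an arbitrary profile of completed tasks with $t>1$ and $w_i=\eta_i/t$, its load is at most $1/(t-1)$. A design that knows the speed of every server in advance needs at least $1/(t+1)-\eta/t$.

\section{Numerical Results}

We take $K=14$ and $\eta=1/2$, as in the tradeoff curves of \cite{Li2016,Severinson2019}. The code \eqref{eq:code} then needs $m=2^{15}=32768$ rows and a field with at least $28$ elements. For comparison, $m$ is about $50000$ in \cite{Severinson2019}. Every coded row combines at most two source rows. All numbers below are evaluations of closed-form expressions.

\subsection{Tradeoff Between Communication Load and Computational Delay}

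\begin{table}[t]
\caption{Load in the symmetric case for $K=14$ and $\eta=1/2$}
\label{tab:load}
\centering
\begin{tabular}{r|cc|cc}
\hline
&\multicolumn{2}{c|}{Minimum delay}&\multicolumn{2}{c}{Redesigned for each $q$}\\
$q$&Ours \eqref{eq:refined}&Bound \eqref{eq:price}&Unified&Straggler-free \eqref{eq:cmr}\\
\hline
2&0.5000&--&0.5000&0.5000\\
4&0.3750&0.2891&0.4423&0.2500\\
6&0.2344&0.2171&0.2778&0.1667\\
8&0.1641&0.1605&0.2094&0.1250\\
10&0.1245&0.1237&0.1652&0.1000\\
12&0.0999&0.0997&0.1017&0.0833\\
14&0.0833&0.0833&0.0714&0.0714\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:load} lists the loads for even $q$, with unicasting at $q=2$. Our column comes from one storage design, while the unified scheme is redesigned in each row. Our load is nevertheless lower in the rows $q=4,\dots,12$. From $q=8$ on, it is within $2.3\%$ of the lower bound for designs with minimum delay.

\subsection{Computational Delay Deadlines}

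Suppose that each server meets a deadline independently with probability $0.7$, and that $N$ is suitably divisible. Our scheme fails only if fewer than two servers finish, which has probability $1.6\cdot10^{-6}$. Its average load is $0.134$. To be equally reliable, the unified scheme must be designed for $q=2$, and its load is then $0.5$. A scheme that waits for a fixed number of servers, even with the straggler-free load, needs $q\ge8$ to reach a load of $0.134$. It then misses the deadline with probability at least $0.093$.

\section{Conclusion}

The same redundancy can protect against stragglers and create multicasting opportunities. Varying the evaluation points across the blocks of a short RS code gives a design that is decodable at work $t=1$ and has gain $t-1$ at any larger work. Among designs with minimum delay this gain is optimal up to an exponentially small term, and among all linear storage designs it is optimal up to an additive two in the symmetric case. The operating point on the tradeoff between delay and load can therefore be chosen after the stragglers have been observed.

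Three questions remain open. For small $t$, the bounds \eqref{eq:refined} and \eqref{eq:price} do not meet. The number of rows in Theorem~\ref{th:few} is quasi-polynomial, with large constants, and we do not know whether a polynomial number suffices. Finally, each of our messages is addressed to almost all finished servers, and we have not treated networks in which the cost of a multicast grows with the number of recipients.

\begin{thebibliography}{99}

\bibitem{Dean2004}
J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' in \emph{Proc. Symp. Operating Systems Design and Implementation}, 2004.

\bibitem{Lee2018}
K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

\bibitem{Li2018}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.

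\bibitem{Li2016}
S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``A unified coding framework for distributed computing with straggling servers,'' arXiv:1609.01690, 2016.

\bibitem{Severinson2019}
A.~Severinson, A.~Graell i Amat, and E.~Rosnes, ``Block-diagonal and LT codes for distributed computing with straggling servers,'' arXiv:1712.08230, 2017.

\bibitem{Zhang2018}
J.~Zhang and O.~Simeone, ``Improved latency-communication trade-off for map-shuffle-reduce systems with stragglers,'' arXiv:1808.06583, 2018.

\bibitem{Tuninetti2026a}
D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.

\bibitem{Tuninetti2026b}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

\bibitem{Yan2019}
Q.~Yan, M.~Wigger, S.~Yang, and X.~Tang, ``A fundamental storage-communication tradeoff for distributed computing with straggling nodes,'' arXiv:1901.07793, 2019.

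\bibitem{Mallick2018}
A.~Mallick, M.~Chaudhari, U.~Sheth, G.~Palanikumar, and G.~Joshi, ``Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication,'' arXiv:1804.10331, 2018.

\bibitem{Das2018}
A.~B. Das, L.~Tang, and A.~Ramamoorthy, ``$C^3LES$: Codes for coded computation that leverage stragglers,'' arXiv:1809.06242, 2018.

\bibitem{Ye2017}
M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.

\bibitem{Yan2017}
Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{McNaughton1959}
R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, no.~1, 1959.

\bibitem{MaddahAli2015}
M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

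\bibitem{Fischer2002}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and A.~Samorodnitsky, ``Monotonicity testing over general poset domains,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2002.

\bibitem{Prakash2015}
N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{Elyasi2015}
M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

\bibitem{Duursma2019}
I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.

\bibitem{Zhang1998}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.

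\end{thebibliography}

\end{document}
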